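\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{The square-root law for $\tau$-preconditioned GMRES applied to quasi-compact schemes for variable-coefficient Riesz fractional diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $\tau$-preconditioned GMRES method of She, Zhang, Gu and Serra-Capizzano for the nonsymmetric systems produced by a quasi-compact discretization of $d$-dimensional Riesz space fractional diffusion equations. Let $\chi$ be the ratio of the largest to the smallest value of the variable coefficient. Their theorem guarantees a residual reduction $\varepsilon$ within $\mathcal O(\chi^2\log(3/\varepsilon))$ iterations. We prove that, in each fixed dimension and for $\chi\ge2$, $\varepsilon\le1/2$, the worst-case iteration count has exact order $\sqrt\chi\,\log(1/\varepsilon)$. The upper bound requires no smoothness of the coefficient and no restriction on the step sizes. We also give an explicit convergence factor, independent of the dimension, which is smaller than the earlier one for every $\chi$. For $\chi\le3$ it is below $0.33$, against $0.97$. For continuous time-independent coefficients with $\chi\ge3$, the worst-case factor in the limit of mesh refinement is exactly $(\sqrt\chi-1)/(\sqrt\chi+1)$.
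\end{abstract}

\noindent\textbf{Key words.} GMRES method; Riesz space fractional diffusion equation; $\tau$-preconditioner; numerical range; resolvent estimate; Faber polynomials

\smallskip
\noindent\textbf{AMS subject classifications.} 65F08; 65F10; 35R11

\section{Introduction}

Fractional derivatives describe transport in which distant parts of a medium interact, as in the anomalous spreading of a solute in groundwater. When the medium also retards the solute, a variable coefficient multiplies the time derivative. This leads to the Riesz space fractional diffusion equation (RSFDE)
\begin{equation}\label{pde}
\begin{cases}
e(\boldsymbol x,t)\,\partial_tu=\sum_{i=1}^d\kappa_i\,\partial_{x_i}^{\alpha_i}u+f(\boldsymbol x,t),&(\boldsymbol x,t)\in\Omega\times(0,T],\\
u=0\ \text{ on }\partial\Omega\times(0,T],\qquad u(\cdot,0)=\psi.
\end{cases}
\end{equation}
Here $\Omega\subset\mathbb R^d$ is an open box, $\partial_{x_i}^{\alpha_i}$ is the Riesz derivative of order $\alpha_i\in(1,2)$, the constants $\kappa_i\ge0$ are not all zero, and $e$ lies between two positive constants.

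Difference schemes for \eqref{pde} give dense Toeplitz-like systems, which are usually solved by preconditioned Krylov methods. Lei and Sun \cite{LS} used circulant preconditioners for fractional diffusion problems. Preconditioners from the $\tau$-algebra of Bini and Capovani \cite{BC}, which is diagonalized by the sine transform, admit mesh-independent bounds. For constant coefficients, Huang, Lin, Ng and Sun \cite{HLNS} placed the preconditioned spectrum in $(1/2,3/2)$. Lin and Ng \cite{LN} treated a variable diffusion coefficient under a smoothness assumption and for small time steps. Huang, Qu, Hon and Lei \cite{HQHL} designed a symmetric fourth-order scheme for \eqref{pde}, so that eigenvalue bounds and the theory of the conjugate gradient (CG) method apply.

The fourth-order quasi-compact scheme for \eqref{pde} is not symmetric, and eigenvalue bounds do not control GMRES for it. She, Zhang, Gu and Serra-Capizzano \cite{SZGS} proposed a $\tau$-preconditioner for this scheme and analyzed it through the numerical range. With $\chi$ denoting the contrast $\max e/\min e$ on the grid, their Theorem 3.7 bounds the relative residual after $k$ steps by $(2+c)c^k$, where $c<1$ depends only on $\chi$ and
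\begin{equation}\label{old}
c\ \ge\ \max\Big\{\sqrt{1-\chi^{-2}},\ \tfrac{4\cdot6^{1/4}}{4+\sqrt6}\Big\}\ >\ 0.97 .
\end{equation}
The resulting iteration count grows like $\chi^2$. Their proof encloses the numerical range in a disc, and using that disc directly lowers the growth to $\chi$. We know of no better estimate for this method.

This paper determines the true dependence on $\chi$. The scheme, the preconditioner and the solver are those of \cite{SZGS}.
\begin{itemize}
\item Under the hypotheses of \cite{SZGS}, a reduction $\varepsilon$ takes $\mathcal O(\sqrt\chi\log(2/\varepsilon))$ iterations, with a constant depending only on $d$ (Theorem \ref{main}). For $\chi\ge2$ and $\varepsilon\le1/2$ this order cannot be improved (Corollary \ref{count}).
\item Under the same hypotheses there is an explicit factor $\rho<c$ that is independent of $d$. It satisfies $\rho<0.33$ for $\chi\le3$ and $\rho\le(\chi^{0.55}-1)/(\chi^{0.55}+1)$ for $\chi>7$ (Theorem \ref{explicit}).
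\item If $e$ is continuous and time-independent and $\chi\ge3$, the worst-case factor under mesh refinement is exactly the CG factor $(\sqrt\chi-1)/(\sqrt\chi+1)$ (Theorem \ref{limit}).
\end{itemize}

The first result uses more than the numerical range. The skew part of the discrete operator is concentrated near the boundary. We control it by an energy estimate with a diagonal weight, in the manner of Agmon \cite{Ag}. The weight commutes with the coefficient, so roughness of $e$ costs nothing. The outcome is a resolvent bound outside a nonconvex region that narrows to a cusp. To pass from this bound to GMRES we use Faber polynomials, following Toh and Trefethen \cite{TT}, and Ces\`aro-type averaging, following Strikwerda and Wade \cite{SW}.

Section \ref{s2} recalls the scheme. Section \ref{s3} describes the preconditioner and proves the convergence results. Section \ref{s4} evaluates the bounds, and Section \ref{s5} concludes. Three auxiliary lemmas are proved in Appendices A and B.

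\section{Numerical scheme in the multi-dimensional case}\label{s2}

Take a uniform grid with $N$ interior points in each direction, mesh widths $h_i$ and time step $\Delta t$. For an $N\times N$ matrix $Y$, let $Y^{[i]}$ be the Kronecker product that applies $Y$ along every grid line in direction $i$. We write $\ip{u}{v}=v^*u$ and use the Euclidean norm. Inequalities between Hermitian matrices are meant in the sense of quadratic forms.

The fractional centered difference weights $s_k=s_{-k}$ of order $\alpha$ are the Fourier coefficients of $(2-2\cos\theta)^{\alpha/2}$; see \cite{CD}. The numbers $\sigma_k=-s_k$ satisfy $\sigma_1>0$ and $\sigma_k/\sigma_{k-1}=(k-1-\alpha/2)/(k+\alpha/2)$ for $k\ge2$. Hence
\begin{equation}\label{weights}
\sigma_1>\sigma_2>\dots>0,\qquad s_0=2\sum_{k\ge1}\sigma_k\le2,\qquad
2\sum_{k\ge1}\sigma_k(1-\cos k\theta)=(2-2\cos\theta)^{\alpha/2}.
\end{equation}
Let $S_i=[s_{j-k}]_{j,k=1}^N$ be formed with $\alpha=\alpha_i$, and put
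\[
L=\mathrm{tridiag}(-1,2,-1),\qquad B_i=I-\frac{\alpha_i}{24}L,\qquad K_i=B_i^{-1}S_i,\qquad \eta_i=\frac{\kappa_i\Delta t}{2h_i^{\alpha_i}} .
\]
Note that $\frac23I\le B_i\le I$. One step of the Crank--Nicolson quasi-compact scheme \cite[Section 2]{SZGS}, multiplied by the inverse of $\mathcal B=\prod_iB_i^{[i]}$, reads
\begin{equation}\label{system}
\tilde A\,\mathbf u^{(m+1)}=\tilde{\mathbf b}^{(m)},\qquad \tilde A=E+\sum_{i=1}^d\eta_iK_i^{[i]} .
\end{equation}
Here $E$ is the diagonal matrix of grid values of $e(\cdot,t_{m+1/2})$. The right-hand side plays no role below. Let $\hat e$ and $\check e$ be the largest and smallest entries of $E$ over all time levels, and set
\[
\bar e=\frac{\hat e+\check e}2,\qquad \chi=\frac{\hat e}{\check e},\qquad \mu=\frac{\chi-1}{\chi+1},\qquad\text{so that}\quad(1-\mu)I\le E/\bar e\le(1+\mu)I .
\]

\section{Sine transform based preconditioner and its convergence}\label{s3}

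The natural $\tau$-matrix of $S_i$ is $\tau_i=S_i-H_i$. The $(j,k)$ entry of $H_i$ is $s_{j+k}$ if $j+k\le N-1$, is $s_{2N+2-j-k}$ if $j+k\ge N+3$, and is zero otherwise. The sine transform diagonalizes $L$, $B_i$ and $\tau_i$ simultaneously \cite{BC}. With $\theta_l=l\pi/(N+1)$, the $l$th eigenvalues of $L$ and $\tau_i$ are $2-2\cos\theta_l$ and $s_0+2\sum_{k=1}^{N-1}s_k\cos k\theta_l$. The preconditioner and the preconditioned matrix of \cite{SZGS} are
\begin{equation}\label{prec}
P=\bar eI+\sum_{i=1}^d\eta_iG_i^{[i]},\qquad G_i=B_i^{-1}\tau_i,\qquad \breve A=P^{-1/2}\tilde AP^{-1/2}.
\end{equation}

Let $\mathbf r_k$ be the $k$th GMRES residual for a system with matrix $\breve A$. Then
\[
R_k:=\sup_{\mathbf r_0\ne0}\frac{\|\mathbf r_k\|}{\|\mathbf r_0\|}\le\min_{\deg p\le k,\ p(0)=1}\|p(\breve A)\| .
\]
Since $\breve A$ is real, complex coefficients may be allowed in this minimum. Dividing $E$, $\bar e$ and all $\eta_i$ by $\bar e$ does not change $\breve A$, so we take $\bar e=1$ in the proofs. The letter $C$ denotes absolute constants, whose values may change from line to line.

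In one-dimensional statements we drop the index $i$. We also set
\[
\ell_j=\min\{j,N+1-j\},\qquad D=\mathrm{diag}(\ell_1,\dots,\ell_N).
\]
Part (a) of the first lemma is the estimate of \cite{HLNS}; we include its short proof.

\begin{lemma}\label{basic}
For all $N\ge1$ and $\alpha\in(1,2)$:
\begin{enumerate}
\item[(a)] $\tau$ is positive definite, $\frac12\tau\le S\le\frac32\tau$ and $\tau\le G\le\frac32\tau$;
\item[(b)] $\frac1{16}D^{-\alpha}\le\tau\le4I$;
\item[(c)] $\sum_{k\le n}k^2\sigma_k\le3n^{2-\alpha}$ and $\sigma_n\le9n^{-1-\alpha}$ for $n\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{weights}, $0\le-H_{jk}\le\sigma_{|j-k|}$ for $j\ne k$, and
\begin{equation}\label{rows}
\sum_{k\ne j}\sigma_{|j-k|}+\sum_k|H_{jk}|\le2\sum_{k=1}^{N-1}\sigma_k<s_0 .
\end{equation}
In both $S+H=2S-\tau$ and $S-3H=3\tau-2S$, the off-diagonal entries have modulus at most $\sigma_{|j-k|}+|H_{jk}|$ and the diagonal entries are at least $s_0-|H_{jj}|$. By \eqref{rows} both matrices are positive definite, and so is their sum $2\tau$. The bounds for $G$ hold because $B$ commutes with $\tau$.

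(b) The $l$th eigenvalue of $\tau$ is at most $2s_0\le4$. It equals
\[
2\sum_{k<N}\sigma_k(1-\cos k\theta_l)+2\sum_{k\ge N}\sigma_k\ \ge\ \tfrac12(2-2\cos\theta_l)^{\alpha/2},
\]
so $\tau\ge\frac12L^{\alpha/2}$. Hardy's inequality gives $\ip{Lv}{v}\ge\frac14\sum_j|v_j|^2/j^2$. Averaging it with its mirror image gives $L\ge\frac18D^{-2}$. Since $t^{\alpha/2}$ is operator monotone, $L^{\alpha/2}\ge\frac18D^{-\alpha}$.

(c) Put $\theta=\pi/n$ in \eqref{weights} and use $1-\cos x\ge2x^2/\pi^2$ on $[0,\pi]$. This gives $4n^{-2}\sum_{k\le n}k^2\sigma_k\le\pi^2n^{-\alpha}$. The second bound follows because $\sigma_k$ decreases.
\end{proof}

Let $\mathcal W(\cdot)$ denote the numerical range. Put $q=1/\sqrt{96}\approx0.102$, and let $\mathcal E$ be the closed elliptical disc with center $1$, horizontal semi-axis $5q$ and vertical semi-axis $q$. The next lemma uses the splitting of the Rayleigh quotient from \cite{SZGS}, but replaces their disc by a thin set.

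\begin{lemma}\label{range}
For $v\ne0$ we have $\ip{Kv}{v}/\ip{Gv}{v}\in\mathcal E$. Moreover $\|G^{-1/2}KG^{-1/2}\|\le2$, and
\[
\mathcal W(\breve A)\subset\mathrm{conv}\big([1-\mu,1+\mu]\cup\mathcal E\big).
\]
\end{lemma}

\begin{proof}
The symmetric matrix $X=\tau^{-1/2}H\tau^{-1/2}$ has norm at most $\frac12$, and
\[
G^{-1/2}KG^{-1/2}=I+B^{-1/2}XB^{1/2}.
\]
This gives the norm bound. For a unit vector $y$, put $u=B^{1/2}y$ and $w=B^{-1/2}y$. Then $\ip uw=1$, and Kantorovich's inequality gives $\|u\|^2\|w\|^2\le25/24$.

For real $\phi$ let $Z=\frac12(\exp(-\ii\phi)uw^*+\exp(\ii\phi)wu^*)$. This Hermitian matrix has rank at most two, with $\tr Z=\cos\phi$ and $2\tr Z^2=\cos2\phi+\|u\|^2\|w\|^2$. Its nonzero eigenvalues are therefore among $\frac12\big(\cos\phi\pm(\|u\|^2\|w\|^2-\sin^2\phi)^{1/2}\big)$, and its trace norm is $(\|u\|^2\|w\|^2-\sin^2\phi)^{1/2}$. Hence
\[
\re\big(\exp(-\ii\phi)\ip{Xu}{w}\big)=\tr(XZ)\le\tfrac12\big(\tfrac{25}{24}-\sin^2\phi\big)^{1/2}=\big(25q^2\cos^2\phi+q^2\sin^2\phi\big)^{1/2}.
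\]
The right side is the support function of $\mathcal E-1$, which proves the first claim.

Finally, split the forms of $K_i^{[i]}$ and $G_i^{[i]}$ into sums over grid lines. Then $\ip{\tilde Av}{v}/\ip{Pv}{v}$ is a convex combination of $\ip{Ev}{v}/\|v\|^2$ and points of $\mathcal E$.
\end{proof}

\begin{lemma}[Beckermann \cite{Be}; see also \cite{BB}]\label{beck}
Let $\Sigma$ be a compact convex set, not a single point, with $\mathcal W(A)\subset\Sigma$ and $0\notin\Sigma$. Let $\Phi$ map the exterior of $\Sigma$ conformally onto $\{|w|>1\}$ with $\Phi(\infty)=\infty$, and put $\rho=1/|\Phi(0)|$. Then for every $k$ some polynomial $p$ of degree at most $k$ with $p(0)=1$ satisfies $\|p(A)\|\le(2+\rho)\rho^k$.
\end{lemma}

For an ellipse with center $1$, horizontal semi-axis $a<1$ and vertical semi-axis $b\le a$, the Joukowski map gives
\begin{equation}\label{ell}
\rho=\frac{a+b}{1+\sqrt{1-a^2+b^2}} .
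\end{equation}

\begin{theorem}\label{explicit}
For every dimension, grid, time step and time level, $R_k\le(2+\rho)\rho^k$ for all $k$, where
\[
\rho=\begin{cases}
\dfrac{a+q}{1+\sqrt{1-a^2+q^2}},\quad a=\max\{\mu,5q\},&\chi\le7,\\[3ex]
\dfrac{\chi^\gamma-1}{\chi^\gamma+1},\quad\gamma=\dfrac{\pi}{2\pi-4\arctan(q/\mu)}<0.55,&\chi>7.
\end{cases}
\]
\end{theorem}

\begin{proof}
For $\chi\le7$, apply Lemmas \ref{range} and \ref{beck} with the ellipse of semi-axes $a$ and $q$.

For $\chi>7$ we have $\mu>3/4$. Consider the convex lens
\[
\Lambda=\Big\{1+x+\ii y:\ x^2+y^2+\frac{\mu^2-q^2}{q}\,|y|\le\mu^2\Big\}.
\]
It has vertices $1\pm\mu$ and half-angle $\theta=2\arctan(q/\mu)$. On $\partial\mathcal E$ we have $|y|=qt$ and $x^2=25q^2(1-t^2)$ with $0\le t\le1$. The left side of the defining inequality is then $25q^2-t^2/4+(\mu^2-q^2)t$. This increases on $[0,1]$ because $\mu^2-q^2>1/2$, and it equals $\mu^2$ at $t=1$. Thus $\mathcal E\subset\Lambda$, and $\mathcal W(\breve A)\subset\Lambda$.

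The map $u=(z-1+\mu)/(z-1-\mu)$ takes the exterior of $\Lambda$ onto the sector $|\arg u|<\pi-\theta$. It sends $\infty$ to $1$ and $0$ to $1/\chi$. Hence $\Phi=(1+u^\gamma)/(1-u^\gamma)$, and Lemma \ref{beck} applies. Lastly, $\mu>3/4$ gives $\gamma<0.548$.
\end{proof}

\begin{remark}
We have $\rho<0.33$ for $\chi\le3$, $\rho<0.52$ for $\chi\le7$, and $\rho<\mu<\sqrt{1-\chi^{-2}}$ for $\chi>7$. By \eqref{old}, $\rho<c$ for every $\chi$.
\end{remark}

The exponent $\gamma$ exceeds $1/2$ because the lens has a corner of positive angle near the origin. To reach $1/2$ we estimate the resolvent inside this corner. The following one-dimensional inequalities are proved in Appendix A.

\begin{lemma}\label{weighted}
There are absolute constants $\delta\in(0,1/2]$ and $C$ such that, with $W=D^{-\delta}$, for all $N\ge1$, $\alpha\in(1,2)$, $v\in\mathbb C^N$ and $|z|\le1/4$,
\begin{align}
|\im\ip{Kv}{v}|&\le C\ip{D^{-\alpha-\delta}v}{v},\label{w1}\\
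\re\ip{(K-zG)v}{Wv}&\ge\tfrac1{128}\ip{D^{-\alpha-\delta}v}{v},\label{w2}\\
\ip{GWv}{Wv}&\le C\ip{Gv}{v}.\label{w3}
\end{align}
\end{lemma}

Put $\beta=\delta/2$, $\nu_0=1$ and $\nu_i=\eta_i/\bar e$ for $1\le i\le d$. Omitting terms with $\nu_i=0$, define
\[
\omega(r)=\sum_{i=0}^d\min\{r/\nu_i,\ \nu_i/r\}^\beta,\qquad r>0.
\]
Wherever the scales $\nu_i$ lie, we have
\begin{equation}\label{dini}
\int_0^\infty\omega(r)\,\frac{dr}r\le\frac{2(d+1)}\beta .
\end{equation}

\begin{lemma}\label{resolvent}
There is an absolute constant $C_0\ge1$ with the following property. If $0<|z|\le1/4$ and $|\im z|\ge C_0|z|\,\omega(|z|)$, then $\breve A-zI$ is invertible and $\|(\breve A-zI)^{-1}\|\le Cd/|\im z|$.
\end{lemma}

\begin{proof}
Let $r=|z|$, $y\ne0$, $g=(\breve A-zI)y$ and $v=P^{-1/2}y$. Then $\|v\|\le\|y\|$ and
\begin{equation}\label{eq}
Ev-zv+\sum_l\eta_l(K_l-zG_l)^{[l]}v=P^{1/2}g .
\end{equation}
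Put $X_i=\eta_i\ip{(D^{-\alpha_i-\delta})^{[i]}v}{v}$. We apply Lemma \ref{weighted} along grid lines. Taking the inner product of \eqref{eq} with $v$, the imaginary part and \eqref{w1} give
\begin{equation}\label{imag}
|\im z|\,\|y\|^2\le C\sum_iX_i+\|g\|\|y\| .
\end{equation}

Fix $i$ with $\eta_i>0$. Take the inner product of \eqref{eq} with $W^{[i]}v$ and keep the real part. The term $\ip{Ev}{W^{[i]}v}$ is nonnegative, since both matrices are positive and diagonal. For $l\ne i$ the weight commutes with $(K_l-zG_l)^{[l]}$. These terms have nonnegative real part by Lemma \ref{range}, because $1-5q>1/4$. The same commutation, together with $W\le I$ and \eqref{w3}, gives $\|P^{1/2}W^{[i]}v\|\le C\|y\|$. Using \eqref{w2} for $l=i$, we obtain
\[
\tfrac1{128}X_i\le r\ip{W^{[i]}v}{v}+C\|g\|\|y\| .
\]
For every $\ell\ge1$, distinguishing whether or not $\eta_i\ell^{-\alpha_i}\ge256r$ shows that
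\[
r\ell^{-\delta}\le\tfrac1{256}\eta_i\ell^{-\alpha_i-\delta}+r(256r/\eta_i)^{\delta/\alpha_i}.
\]
Hence $X_i\le Cr(r/\eta_i)^{\delta/\alpha_i}\|y\|^2+C\|g\|\|y\|$. We use this when $r\le\eta_i$, and the trivial bound $X_i\le\eta_i\|y\|^2$ when $r>\eta_i$. In both cases
\[
X_i\le Cr\min\{r/\eta_i,\eta_i/r\}^\beta\|y\|^2+C\|g\|\|y\| .
\]
Now \eqref{imag} gives $|\im z|\,\|y\|\le Cr\omega(r)\|y\|+Cd\|g\|$. Choose $C_0\ge2C$ and absorb the first term on the right.
\end{proof}

We need two facts from function theory, both proved in Appendix B. For a closed Jordan region $\Sigma$, let $\mathfrak g_\Sigma$ be the Green function of its exterior with pole at infinity. The first lemma combines ideas from \cite{TT} and \cite{SW}.

\begin{lemma}\label{faber}
Let $0\notin\Sigma$ and $\mathcal K\ge1$. Suppose that $\|(A-zI)^{-1}\|\le\mathcal K/\dist(z,\Sigma)$ for all $z\notin\Sigma$. Then for every $n\ge1$ some polynomial $p$ of degree at most $3n$ with $p(0)=1$ satisfies $\|p(A)\|\le440\,\mathcal K\exp(-n\mathfrak g_\Sigma(0))$.
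\end{lemma}

The second says that a corner whose angle is integrable on a logarithmic scale behaves like the end of a slit. Conditions of this kind are classical in conformal mapping \cite{Wa}; here we need a uniform bound.

\begin{lemma}\label{green}
Let $\vartheta:(0,\infty)\to(0,\pi/4]$ satisfy $|\log(\vartheta(t)/\vartheta(r))|\le\frac14|\log(t/r)|$ for all $t,r$, and suppose that $\mathcal I=\int_0^\infty\vartheta(t)\,dt/t$ is finite. For $0<a_0<1$ put
\begin{equation}\label{Sigma}
\Sigma=\{r\exp(\ii\phi):\ a_0\le r\le4,\ |\phi|\le\vartheta(r)\}.
\end{equation}
Then $\mathfrak g_\Sigma(0)\ge\frac1{40}\sqrt{a_0}\,\exp(-4\mathcal I/\pi)$.
\end{lemma}

We can now prove the main theorem.

\begin{theorem}\label{main}
There is a constant $C_d\le\exp(Cd)$, depending only on $d$, such that for all orders $\alpha_i\in(1,2)$, all $\kappa_i\ge0$, every positive coefficient $e$, and every grid, time step and time level,
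\[
\frac{\|\mathbf r_k\|}{\|\mathbf r_0\|}\le2^{\,1-k/(C_d\sqrt\chi)},\qquad k\ge0 .
\]
Moreover, each cycle of restarted GMRES of length at least $C_d\sqrt\chi$ reduces the residual norm by a factor of at least two.
\end{theorem}

\begin{proof}
Define $\Sigma$ by \eqref{Sigma} with
\[
a_0=\frac1{5\chi},\qquad\vartheta(r)=\min\{\pi/4,\ 2C_0\,\omega(r)\}.
\]
Since $\beta\le1/4$, this $\vartheta$ satisfies the hypotheses of Lemma \ref{green}, and $\mathcal I\le Cd$ by \eqref{dini}. Therefore
\begin{equation}\label{glow}
\mathfrak g_\Sigma(0)\ge\exp(-Cd)\,\chi^{-1/2}.
\end{equation}
The term $i=0$ of $\omega$ shows that $\vartheta=\pi/4$ on $[1/4,4]$.

We check the resolvent condition of Lemma \ref{faber}. By Lemma \ref{range},
\[
\mathcal W(\breve A)\subset\{z:\ \re z\ge2a_0,\ |z|\le2,\ |\arg z|\le\pi/8\}.
\]
Let $z=r\exp(\ii\phi)\notin\Sigma$ with $|\phi|\le\pi$. There are four cases.
\begin{enumerate}
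\item If $r<a_0$, then $\dist(z,\mathcal W(\breve A))\ge a_0$ and $\dist(z,\Sigma)\le2a_0$.
\item If $r>4$, these distances are at least $r/2$ and at most $2r$, respectively.
\item If $a_0\le r\le4$ and $|\phi|>\pi/4$, they are at least $r\sin(\pi/8)$ and at most $2r$.
\item Otherwise $a_0\le r<1/4$ and $2C_0\omega(r)<|\phi|\le\pi/4$. Then $|\im z|\ge r|\phi|/2\ge C_0r\omega(r)$, and $\dist(z,\Sigma)\le r|\phi|\le2|\im z|$.
\end{enumerate}
In the first three cases use $\|(\breve A-zI)^{-1}\|\le1/\dist(z,\mathcal W(\breve A))$. In the fourth use Lemma \ref{resolvent}. The resolvent condition follows with $\mathcal K=Cd$.

Take $n=\lceil\log(880\mathcal K)/\mathfrak g_\Sigma(0)\rceil$ in Lemma \ref{faber}. By \eqref{glow}, we obtain a polynomial $p$ of degree at most $k_0=3n\le\exp(Cd)\sqrt\chi$ with $p(0)=1$ and $\|p(\breve A)\|\le1/2$. This proves the statement on restarts. The powers of $p$ give $R_k\le2^{-\lfloor k/k_0\rfloor}$.
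\end{proof}

It remains to show that the square root cannot be improved. We first give a sharper upper bound for coefficients that change little between neighboring grid points.

\begin{lemma}\label{smooth}
Let $\mathrm{osc}$ be the largest difference between entries of $E$ at neighboring grid points. Put $\zeta=\frac d{12}(\frac32)^d\,\mathrm{osc}/\bar e$ and $\mu_*=\max\{\mu,\frac12\}$. If $\mu_*+\zeta<1$, then for every time step $\Delta t$ and every $k$,
\[
R_k\le3\Big(\frac32\Big)^{d/2}\left(\frac{\mu_*+\zeta+\sqrt{2\mu_*\zeta+\zeta^2}}{1+\sqrt{1-\mu_*^2}}\right)^k .
\]
\end{lemma}

\begin{proof}
The matrix $\mathcal B$ commutes with $P$, and $(2/3)^dI\le\mathcal B\le I$. With $Z=\mathcal B^{1/2}E-E\mathcal B^{1/2}$,
\[
\mathcal B^{1/2}\breve A\mathcal B^{-1/2}=P^{-1/2}\Big(E+\sum_i\eta_i(B_i^{-1/2}S_iB_i^{-1/2})^{[i]}\Big)P^{-1/2}+P^{-1/2}Z\mathcal B^{-1/2}P^{-1/2}.
\]
By Lemma \ref{basic}(a), the first term is symmetric with spectrum in $[1-\mu_*,1+\mu_*]$.

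Each commutator of $B_i^{[i]}$ with $E$ has norm at most $\mathrm{osc}/6$, so $\|\mathcal BE-E\mathcal B\|\le d\,\mathrm{osc}/6$. The Sylvester equation $\mathcal B^{1/2}Z+Z\mathcal B^{1/2}=\mathcal BE-E\mathcal B$ gives $\|Z\|\le\frac12(3/2)^{d/2}\|\mathcal BE-E\mathcal B\|$. Hence the second term has norm at most $\zeta$.

The numerical range of $\mathcal B^{1/2}\breve A\mathcal B^{-1/2}$ thus lies in the ellipse with foci $1\pm\mu_*$ and major semi-axis $\mu_*+\zeta$. Apply Lemma \ref{beck} and \eqref{ell}. Undoing the similarity costs a factor of at most $(3/2)^{d/2}$.
\end{proof}

\begin{theorem}\label{limit}
Let $e=e(\boldsymbol x)$ be positive and continuous on $\bar\Omega$. Suppose that $\chi_0=\max e/\min e>1$, and put $\rho_0=(\sqrt{\chi_0}-1)/(\sqrt{\chi_0}+1)$. Fix $k\ge1$, and let $N\to\infty$ and $\Delta t\to0$ at any relative speed. Then
\[
\liminf R_k\ge\frac{2\rho_0^k}{1+\rho_0^{2k}}\ge\rho_0^k .
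\]
If $\chi_0\ge3$, then also $\limsup R_k\le3(3/2)^{d/2}\rho_0^k$.
\end{theorem}

\begin{proof}
In the limit, $\mu\to\mu_0=(\chi_0-1)/(\chi_0+1)$, $\bar e\to\bar e_0=(\max e+\min e)/2$ and $\mathrm{osc}\to0$. The upper bound therefore follows from Lemma \ref{smooth}.

For the lower bound let $\lambda_j=1+\mu_0\cos(j\pi/k)$ for $0\le j\le k$. For small $\xi>0$, the open sets $\{\boldsymbol x\in\Omega:|e(\boldsymbol x)/\bar e_0-\lambda_j|<\xi\}$ are nonempty and disjoint. Choose a nonzero real smooth function with compact support in each, and let $y_j$ be its normalized vector of grid values. For large $N$ the $y_j$ are orthonormal, and $\ip{L^{[i]}y_j}{y_j}=\mathcal O(h_i^2)$.

Comparing generating functions gives $S_i\le h_i^{\alpha_i}(I+h_i^{-2}L)$, and $G_i\le3S_i$ by Lemma \ref{basic}. With the normalization $\bar e=1$, it follows that $\|(P-I)^{1/2}y_j\|^2=\mathcal O(\Delta t)$. The inequality $1-(1+t)^{-1/2}\le\sqrt t$ and the norm bound in Lemma \ref{range} give, for every $y$,
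\[
\|P^{-1/2}y-y\|\le\|(P-I)^{1/2}y\|,\qquad\|P^{-1/2}(\tilde A-E)P^{-1/2}y\|\le2\|(P-I)^{1/2}y\| .
\]
Consequently
\begin{equation}\label{quasi}
\limsup\|(\breve A-\lambda_jI)y_j\|\le\xi,\qquad0\le j\le k .
\end{equation}

We now use the classical extremal weights for CG; cf.\ \cite{Gr}. Let $\mathcal L_j$ be the Lagrange polynomials of the nodes $\lambda_j$, and let $\mathcal T_k$ be the Chebyshev polynomial. The numbers $\mathcal L_j(0)$ are nonzero and alternate in sign. Interpolating $\mathcal T_k((z-1)/\mu_0)$ therefore shows that
\[
\sum_j|\mathcal L_j(0)|=\mathcal T_k(1/\mu_0)=\tfrac12(\rho_0^{-k}+\rho_0^k).
\]
Put $c_j=(|\mathcal L_j(0)|/\mathcal T_k(1/\mu_0))^{1/2}$, and take the unit vector $\mathbf r_0=\sum_jc_jy_j$. The expression $|p|_c=(\sum_jc_j^2|p(\lambda_j)|^2)^{1/2}$ is a norm on polynomials of degree at most $k$. If $p(0)=1$, the Cauchy--Schwarz inequality gives
\[
1\le\sum_j|\mathcal L_j(0)|\,|p(\lambda_j)|\le\mathcal T_k(1/\mu_0)\,|p|_c .
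\]

The numerical radius of $\breve A$ is at most $2$, so $\|\breve A\|\le4$. By equivalence of norms there is $C'$, depending only on $k$ and $\chi_0$, such that for all $p$ of degree at most $k$,
\[
\Big\|p(\breve A)\mathbf r_0-\sum_jc_jp(\lambda_j)y_j\Big\|\le C'|p|_c\max_j\|(\breve A-\lambda_jI)y_j\| .
\]
With \eqref{quasi} this gives $\liminf R_k\ge(1-C'\xi)/\mathcal T_k(1/\mu_0)$. Let $\xi\to0$.
\end{proof}

\begin{corollary}\label{count}
Fix $d$, $\chi>1$ and $0<\varepsilon<1$. Let $k_*$ be the least $k$ such that $R_k\le\varepsilon$ for all problems \eqref{system} in dimension $d$ with contrast at most $\chi$. Then
\[
\frac{\sqrt\chi-1}2\,\log\frac1\varepsilon\ \le\ k_*\ \le\ \Big\lceil C_d\sqrt\chi\,\log_2\frac2\varepsilon\Big\rceil .
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{main}. For the lower bound use Theorem \ref{limit} with $\chi_0=\chi$, and note that $\log(1/\rho_0)\le2/(\sqrt\chi-1)$.
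\end{proof}

\begin{remark}
It is shown in \cite[Section 3]{SZGS} that, for corresponding initial guesses, the $k$th GMRES residual for $P^{-1}\tilde A$ has norm at most $\bar e^{-1/2}\|\mathbf r_k\|$. All the upper bounds for $\|\mathbf r_k\|$ above therefore carry over to the one-sided method with this factor.
\end{remark}

\section{Numerical values of the bounds}\label{s4}

Table \ref{tab} evaluates the explicit bounds for $\varepsilon=10^{-9}$. The entries come from the formulas, not from experiments. The third column uses the estimate $R_k\le2\max\{\mu,\sqrt6/4\}^k$, which follows from the disc found in the proof in \cite{SZGS}. The last column is the lower bound for $k_*$ given by Theorem \ref{limit}. For these four contrasts, the guarantee of Theorem \ref{explicit} is within $30\%$ of the best possible one, in every dimension.

\begin{table}[ht]
\centering
\caption{Iterations that suffice (columns 2--4) and that are necessary in the worst case (column 5).}\label{tab}
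\begin{tabular}{rrrrr}
\toprule
$\chi$&\cite[Theorem 3.7]{SZGS}&Disc estimate&Theorem \ref{explicit}&Lower bound\\
\midrule
$3$&$733$&$44$&$20$&$17$\\
$10$&$4343$&$107$&$37$&$33$\\
$100$&$4.4\times10^5$&$1071$&$128$&$107$\\
$1000$&$4.4\times10^7$&$10709$&$439$&$339$\\
\bottomrule
\end{tabular}
\end{table}

These are worst cases over the data and the initial residual. Particular problems can converge faster, as the experiments in \cite{SZGS} show.

\section{Conclusions}\label{s5}

In each fixed dimension, the worst-case iteration count of $\tau$-preconditioned GMRES for the quasi-compact scheme grows like the square root of the coefficient contrast. The nonsymmetry of the scheme thus costs at most a constant factor relative to the Chebyshev bound for CG, even for discontinuous coefficients and arbitrary step sizes.

Two questions remain. We have not determined how $C_d$ must grow with $d$; the exponent we prove uniformly in $d$ is $0.55$. We have also not determined the exact convergence factor for discontinuous coefficients or for contrast below $3$.

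\section*{Appendix A}
\setcounter{equation}{0}\renewcommand{\theequation}{A\arabic{equation}}

This appendix proves Lemma \ref{weighted}. Let $0<\delta\le1/6$; its value is fixed in Step 4.

\emph{Step 1: proof of \eqref{w1}.} With $u=B^{-1}v$ we have $\ip{Kv}{v}=\ip{Su}{u}-\frac\alpha{24}\ip{SLu}{u}$. The matrix $LS=(SL)^\top$ differs from the symmetric Toeplitz matrix $[2s_{j-k}-s_{j-k-1}-s_{j-k+1}]$ only by the addition of $(s_k)_k$ to row $1$ and of $(s_{N+1-k})_k$ to row $N$. Since $\sigma_n$ decreases and $\sigma_n\le9n^{-2}$, the Cauchy--Schwarz inequality gives
\[
|\im\ip{Kv}{v}|\le\tfrac1{12}(|u_1|+|u_N|)\sum_k\sigma_{\ell_k}|u_k|\le C\|D^{-5/4}u\|^2 .
\]
The tridiagonal matrix $D^{-5/4}BD^{5/4}$ has constant diagonal at least $5/6$ and off-diagonal entries at most $2^{5/4}/12<1/5$. Its inverse therefore has norm at most $3$, so $\|D^{-5/4}u\|\le3\|D^{-5/4}v\|$. As $\alpha+\delta\le5/2$, \eqref{w1} follows.

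\emph{Step 2: variation of the weight.} Put
\[
\xi_{jk}=\frac\delta2\log\frac{\ell_k}{\ell_j},\qquad\Theta_j=\sum_{k\ne j}\sigma_{|j-k|}\sinh^2\xi_{jk}.
\]
We claim that $\Theta_j\le C\delta^2\ell_j^{-\alpha}$. Write $t=\ell_k/\ell_j$ and $n=|j-k|$, so that $|t-1|\le n/\ell_j$. By convexity of $\sinh$ on $[0,\infty)$, we have $\sinh^2\xi_{jk}\le\delta^2(t^{1/4}-t^{-1/4})^2$. We bound the sum of $\sigma_n(t^{1/4}-t^{-1/4})^2$ in three parts, using Lemma \ref{basic}(c).
\begin{itemize}
\item Terms with $n\le\ell_j/2$ contribute at most $C\ell_j^{-2}\sum_{n\le\ell_j}n^2\sigma_n\le C\ell_j^{-\alpha}$.
\item Terms with $n>\ell_j/2$ and $t\ge1$ contribute at most $C\sum_{n>\ell_j/2}n^{-1-\alpha}(3n/\ell_j)^{1/2}\le C\ell_j^{-\alpha}$.
\item Terms with $n>\ell_j/2$ and $t<1$ contribute at most $C\ell_j^{-1-\alpha}\sum_{k:\,\ell_k<\ell_j}(\ell_j/\ell_k)^{1/2}\le C\ell_j^{-\alpha}$.
\end{itemize}
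This proves the claim. By Lemma \ref{basic}(b),
\begin{equation}\label{A1}
\sum_j\Theta_j|u_j|^2\le C\delta^2\ip{\tau u}{u}\qquad\text{for all }u .
\end{equation}

\emph{Step 3: conjugation of $S$ and $\tau$.} For a matrix $Y$ put $Y_\delta=W^{1/2}YW^{-1/2}$, whose entries are $Y_{jk}\exp(\xi_{jk})$. Let $Y$ be $S$ or $\tau$. By the proof of Lemma \ref{basic}(a), its off-diagonal entries are $-J_{jk}$ with $0\le J_{jk}\le\sigma_{|j-k|}$, and its row sums $\gamma_j$ are positive. Thus
\begin{equation}\label{A2}
\ip{Yu}{u}=\tfrac12\sum_{j\ne k}J_{jk}|u_j-u_k|^2+\sum_j\gamma_j|u_j|^2 .
\end{equation}
Because $\xi_{jk}$ is antisymmetric,
\[
\ip{(Y-Y_\delta)u}{u}=\sum_{j\ne k}J_{jk}(\cosh\xi_{jk}-1)u_k\bar u_j+\ii\sum_{j\ne k}J_{jk}\sinh\xi_{jk}\,\im\big((u_k-u_j)\bar u_j\big).
\]
Since $\cosh\xi-1\le\frac12\sinh^2\xi$, the first sum has modulus at most $\frac12\sum_j\Theta_j|u_j|^2$. By \eqref{A2}, the second has modulus at most $(2\ip{Yu}{u})^{1/2}(\sum_j\Theta_j|u_j|^2)^{1/2}$. By \eqref{A1} and $Y\le\frac32\tau$, both are at most $C\delta\ip{\tau u}{u}$. The norm of a matrix is at most twice its numerical radius, so
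\begin{equation}\label{A3}
\|\tau^{-1/2}(Y_\delta-Y)\tau^{-1/2}\|\le C\delta .
\end{equation}

\emph{Step 4: proof of \eqref{w2}.} For $|j-k|=1$ we have $|\exp(\xi_{jk})-1|\le\delta/\ell_j$, whence $\|D(B_\delta-B)\|\le\delta/6$. Lemma \ref{basic}(b) gives $\|\tau^{-1/2}D^{-1}\|\le4$ and $\|\tau^{1/2}\|\le2$. As $B$ commutes with $\tau$,
\[
\|\tau^{-1/2}B_\delta\tau^{1/2}-B\|\le2\delta\le\tfrac13 .
\]
Since $B\ge\frac23I$, the inverses of these two matrices differ by at most $C\delta$ in norm. Now
\[
\tau^{-1/2}(B^{-1}Y)_\delta\,\tau^{-1/2}=(\tau^{-1/2}B_\delta\tau^{1/2})^{-1}\,\tau^{-1/2}Y_\delta\tau^{-1/2}.
\]
It follows that \eqref{A3} also holds with $K=B^{-1}S$ or $G=B^{-1}\tau$ in place of $Y$. For $u=W^{1/2}v$ and $|z|\le1/4$, Lemma \ref{range} gives
\[
\re\ip{(K-zG)v}{Wv}=\re\ip{(K_\delta-zG_\delta)u}{u}\ge\big(\tfrac34-5q\big)\ip{Gu}{u}-C\delta\ip{\tau u}{u}.
\]
Here $\frac34-5q>0.23$ and $G\ge\tau$. Fix $\delta$ so that $C\delta\le0.1$. The right side is then at least $\frac18\ip{\tau u}{u}$, and Lemma \ref{basic}(b) gives \eqref{w2}.

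\emph{Step 5: proof of \eqref{w3}.} The diagonal entries $w_j\le1$ of $W$ satisfy $|w_j-w_k|\le2|\xi_{jk}|\le2|\sinh\xi_{jk}|$. Hence
\[
|w_jv_j-w_kv_k|^2\le2|v_j-v_k|^2+8|v_j|^2\sinh^2\xi_{jk}.
\]
By \eqref{A2} and \eqref{A1}, $\ip{\tau Wv}{Wv}\le C\ip{\tau v}{v}$. Since $\tau\le G\le\frac32\tau$, this proves \eqref{w3}. \qed

\section*{Appendix B}

\begin{proof}[Proof of Lemma \ref{faber}]
Write $\mathfrak g=\mathfrak g_\Sigma(0)$. If $\exp(n\mathfrak g)\le440$, take $p=1$. Otherwise $n\mathfrak g>2$. Let $\Psi$ map $\{|w|>1\}$ conformally onto the exterior of $\Sigma$, with $\Psi(\infty)=\infty$. Rotate it so that $\Psi(w_0)=0$ at $w_0=\exp(\mathfrak g)$. Put
\[
Q(w)=w^n\Big(\frac{1+w+\dots+w^{n-1}}n\Big)^2,\qquad F(z)=\frac1{2\pi\ii}\oint_{|w|=R}\frac{Q(w)\Psi'(w)}{\Psi(w)-z}\,dw ,
\]
with $R$ large. The function $\Psi'(w)/(\Psi(w)-z)$ generates the Faber polynomials of $\Sigma$, so $F$ is a polynomial of degree at most $3n$.

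Let $\Gamma$ be the circle $|w|=\exp(1/n)$. Parseval's identity gives $\frac1{2\pi}\oint_\Gamma|Q|\,|dw|\le\exp(4)/n$. For $w\in\Gamma$, the open disc of radius $1/n$ about $w$ lies in $\{|w|>1\}$ and does not contain $w_0$. Koebe's one-quarter theorem therefore gives
\[
|\Psi'(w)|\le4n\min\{\dist(\Psi(w),\Sigma),\ |\Psi(w)|\}.
\]

Move the contour to $\Gamma$. For $F(A)$ no singularity is crossed, so $\|F(A)\|\le4\exp(4)\mathcal K\le220\mathcal K$. For $F(0)$ we cross the pole $w_0$, with residue $Q(w_0)\ge\exp(n\mathfrak g)$. Hence $|F(0)|\ge\exp(n\mathfrak g)-220\ge\frac12\exp(n\mathfrak g)$. Take $p=F/F(0)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{green}]
For $z\notin[0,\infty)$ define, with the principal square root,
\[
m(z)=\int_0^\infty\frac{\vartheta(t)}{t-z}\,dt,\qquad F(z)=\sqrt{-z}\,\exp\Big(-\frac4\pi m(z)\Big),\qquad U=\re F .
\]

We first bound $|F|$. Let $r=|z|$. The range $t\ge2r$ contributes a nonnegative amount to $\re m(z)$. So does $\vartheta(r)\int_0^{2r}dt/(t-z)$, whose real part is $\vartheta(r)\log(|2r-z|/r)$. Moreover $|t-z|\ge|t-r|$ and $|\vartheta(t)-\vartheta(r)|\le\frac\pi{16}|\log(t/r)|$. Hence
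\[
\re m(z)\ge-\frac\pi{16}\int_0^2\frac{|\log u|}{|u-1|}\,du=-\frac{\pi^3}{64},\qquad|F(z)|\le\exp(\pi^2/16)\sqrt r\le2\sqrt r .
\]

Next let $z=r\exp(\ii\phi)$ with $\phi=\vartheta(r)$. Then $\im m(z)=\int_0^\infty\vartheta(t)\,\im z\,|t-z|^{-2}dt\le\pi^2/4$. The interval $[r\cos\phi,\ r\cos\phi+r\sin\phi]$ subtends the angle $\pi/4$ at $z$. It lies in $[r/\sqrt2,\sqrt2\,r]$, where $\vartheta\ge\phi/2$. Thus $\phi/2\le\frac4\pi\im m(z)\le\pi$, and
\[
\arg F(z)=\frac{\phi-\pi}2-\frac4\pi\im m(z)\in\Big[-\frac{3\pi}2,-\frac\pi2\Big].
\]
So $U\le0$ on the curve $\arg z=\vartheta(|z|)$ and, by symmetry, on its conjugate.

The open set $O=\{0<|z|<8,\ \vartheta(|z|)<|\arg z|\le\pi\}$ does not meet $\Sigma$, so $U-9\mathfrak g_\Sigma$ is harmonic in $O$. Its boundary values are nonpositive on the two curves and at the origin. On $|z|=8$ we have $U\le2\sqrt8<9\log2\le9\mathfrak g_\Sigma$, because $\Sigma$ lies in the disc of radius $4$. By the maximum principle, $U\le9\mathfrak g_\Sigma$ in $O$.

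Since $m(-a_0/2)\le\mathcal I$, we obtain $9\mathfrak g_\Sigma(-a_0/2)\ge\sqrt{a_0/2}\,\exp(-4\mathcal I/\pi)$. Harnack's inequality in the disc $|z|<a_0$ gives $\mathfrak g_\Sigma(0)\ge\frac13\mathfrak g_\Sigma(-a_0/2)$. As $27\sqrt2<40$, the lemma follows.
\end{proof}

\end{document}
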